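# On Weakly Doped SC-LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Doping triggers decoding waves in a spatially-coupled low-density parity-check (SC-LDPC) code by fixing some of its bits. We determine what a small amount of doping achieves for tail-biting semi-structured regular ensembles on the binary erasure channel, under belief propagation on the full chain. Let $N$ be the component block length. As $m\to0$, fixing $mN$ bits raises the density evolution threshold by a relative amount asymptotic to $Cm^{4/3}$, with $C$ explicit, provided the pattern is much shorter and the chain much longer than $m^{-1/3}$ positions. No pattern on such a chain does better to first order. For chains of length $N^b$, $b>1/7$, we prove that the same law locates the finite-length waterfall when the number of fixed bits is $o(N)$ but much larger than $N^{4/7}(\ln N)^{3/7}$, and that it fails when this number is much smaller. For chains of length of order $N^{1/7}$, with of order $N^{4/7}$ bits fixed at one doping point, we prove a finite-length scaling law. Its window has width of order $N^{-4/7}$, and its shape is not Gaussian.

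***Index Terms*—Doping, density evolution, finite-length scaling, spatially-coupled LDPC codes.**

## I. Introduction

Spatially-coupled low-density parity-check (SC-LDPC) codes [1], [2] owe their performance under belief propagation (BP) to decoding waves. Terminating the chain launches these waves and leads to threshold saturation on the binary erasure channel (BEC) [3]. Doping is a cheaper trigger. It fixes some variable nodes (VNs) inside the chain, either whole spatial positions [4] or fractions of them [5].

Sokolovskii, Graell i Amat, and Brännström [6] modeled a doping point as a random switch. They computed the thresholds of several patterns on tail-biting chains, and they approximated the probability that a doping point works by a Gaussian law centered at the threshold.

How does the benefit grow with the amount of doping, and how few bits can make a difference? Table I of [6] contains a hint. For the $(5,10)$ ensemble, $m=1,2,3$ consecutive doped positions raise the threshold by $0.0328$, $0.0829$, and $0.1368$. Divided by $m^{4/3}$, these gains become $0.0328$, $0.0329$, and $0.0316$.

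Earlier work does not appear to have asked for such a law. Doping patterns were optimized numerically in [5], and the conditions under which a seed starts a wave in a Curie–Weiss chain were explored in [7]. Kasai [8] recently proved that, for wide coupling, a sufficiently large bounded shortened region yields threshold saturation in any dimension. That result does not identify the least amount of shortening. At finite length, a Gaussian scaling law is a theorem for uncoupled ensembles [9], whereas the laws for coupled chains in [6], [10], [11] rest on approximations validated by simulation.

In this paper, we answer the question for weak doping of the tail-biting ensemble of [6], on the BEC and with BP on the full chain. Theorem 1 shows that $4/3$ is the exact exponent for a short pattern on a long chain as $m\to0$, and gives the constant. Theorem 2 finds the number of doped bits down to which this law holds at component length $N$, for chain lengths $N^b$ with $b>1/7$. Theorem 3 gives the limiting success probability on chains of length of order $N^{1/7}$, when doping and noise have comparable strength.

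Several of our tools are classical. The quadratic approximation near the uncoupled threshold and its $\operatorname{sech}^2$ profile come from nucleation theory near a spinodal [12]. The martingale analysis of peeling goes back to [13], and our duality argument is modeled on the Donsker–Varadhan eigenvalue formula [14]. The main new step is to show that the finite-length decoder obeys the quadratic equation with a noise term.

## II. Preliminaries

Fix the VN degree $d\ge3$ and the check node (CN) degree $r>d$, and let $n=dN$. The tail-biting semi-structured ensemble [6], [10] has $N$ VNs and $n/r$ CNs at each position of $\mathbb Z_L$. A VN at position $i$ sends one half-edge to each of the positions $i,\dots,i+d-1$. At each position, independently, the $n$ arriving half-edges are matched uniformly to the $n$ CN sockets.

A doping pattern $\alpha$ fixes $\alpha_iN$ VNs at position $i$, chosen independently of the graph. Its *mass* is $m=\sum_i\alpha_i$. Its *span* $S$ is the least number of consecutive positions that contain its support.

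The channel is the BEC with erasure probability $\epsilon$. We use the peeling decoder, whose outcome does not depend on its schedule and equals that of BP with unlimited iterations.

The uncoupled ensemble is described by
$$\rho(z)=1-(1-z)^{r-1},\qquad Z(y)=\rho^{-1}(e^y),\qquad f(y)=\ln Z(y)-(d-1)y,$$
for $y\le0$. Since $Z$ is a power series in $e^y$ with positive coefficients, $f''>0$. The derivative $f'$ increases from $2-d$ to $+\infty$, so $f$ has a unique minimizer $y_*<0$. The uncoupled BP threshold is $\epsilon^*_{\mathsf{unc}}=e^{f(y_*)}<1$. With $q_*=e^{y_*}$ and $z_*=Z(y_*)$, the condition $f'(y_*)=0$ reads
$$\frac{z_*\rho'(z_*)}{q_*}=\frac{(r-1)z_*(1-q_*)}{q_*(1-z_*)}=\frac1{d-1}.\tag{1}$$

Our results involve the constants
$$a=\frac{f''(y_*)}2=\frac{d-1}2\left[\frac{(d-1)(r-2)z_*}{1-z_*}-(d-2)\right],\qquad D=\frac{d(d^2-1)}{12},$$
$$C=\left(\frac{3\sqrt a}{32D}\right)^{2/3},\qquad \sigma^2=\frac{d-1}d\left(\frac1{z_*}-\frac1{q_*}\right).$$

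Fix any $\gamma\in(0,z_*q_*)$. Decoding *succeeds* if at most $\gamma N$ erasures remain at every position. Thus, as usual in the waterfall region, small stopping sets are ignored. We denote the success probability, over the graph and the channel, by $\psi_{\mathsf d}$.

For a vector $x$ on $\mathbb Z_L$, let $\|x\|$ be its maximum norm, $(\nabla x)_t=x_{t+1}-x_t$, and $\bar x_t=\frac1d\sum_{i=t-d+1}^tx_i$. The letters $c,c'$ denote positive constants that may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one.

## III. Density Evolution

### A. Decoding Thresholds Under Weak Doping

Let $e^{y_t}$ be the erasure probability of the messages that leave CNs at position $t$. Density evolution [6, Eqs. (1)–(2)] starts at $y=0$ and iterates the monotone map
$$Z(y_t^{\mathsf{new}})=\frac\epsilon d\sum_{i=t-d+1}^t(1-\alpha_i)\prod_{\substack{i\le s<i+d\\ s\ne t}}e^{y_s}=Z(y_t)e^{-F_t(y)},\tag{2}$$
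where
$$F_t(y)=f(y_t)-\ln\epsilon-\ln\left[\frac1d\sum_{i=t-d+1}^t(1-\alpha_i)\exp\sum_{s=i}^{i+d-1}(y_s-y_t)\right].$$
The function $F_t$ is nonincreasing in each $y_s$ with $s\ne t$. In particular,
$$F_t(y)\ge f(y_t)-\ln\epsilon\qquad\text{if }y_t=\max_sy_s.\tag{3}$$
The threshold $\epsilon^*_{\mathsf d}$ is the supremum of the $\epsilon$ for which all erasure probabilities tend to zero.

**Theorem 1.** *Let $m\to0$ and $Lm^{1/3}\to\infty$. Every doping pattern of mass $m$ satisfies*
$$\epsilon^*_{\mathsf d}\le\epsilon^*_{\mathsf{unc}}\left(1+(C+o(1))\,m^{4/3}\right).$$
*Equality holds for every pattern whose span satisfies $Sm^{1/3}\to0$.*

By comparison, spreading the mass evenly over the chain gives a relative gain of only about $m/L$. Theorem 1 also covers a bi-infinite chain doped with period $L$, because its density evolution is again (2).

### B. Barriers and Stalls

We prove Theorem 1 in a form that tolerates a perturbation $\xi\in\mathbb R^L$ of $F$. In Section IV, $\xi$ will be the finite-length noise.

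Consider a sequence of systems with a scale parameter $h\to0$, and put $\delta=D^2h^4/a$. We assume throughout that, for a fixed real $\theta$,
$$Lh\ge c,\qquad m=O(h^3),\qquad \ln(\epsilon/\epsilon^*_{\mathsf{unc}})=(\theta+o(1))\delta.\tag{4}$$
All error terms are uniform over positions. Position $t$ corresponds to the point $x=th$, and the operator
$$(\Delta w)_t=\frac1{Dh^2}\sum_{|j|<d}\left(1-\frac{|j|}d\right)(w_{t+j}-w_t)$$
approximates the second derivative in $x$. Define
$$G=(1-\Delta)^{-1},\qquad \beta=(\bar\alpha+\xi)/\delta,\qquad g=G\beta .$$

We write profiles as $y=y_*+(D/a)h^2v$ and set $w=v+g$. For bounded $v$, Taylor expansion gives
$$\frac{F_t(y)+\xi_t}{\delta}=v_t^2-(\Delta v)_t+\beta_t-\theta+O(\|\nabla v\|^2)+o(1).\tag{5}$$
If only $\nabla v$ is bounded, (5) holds with $(f(y_t)-f(y_*))/\delta$ in place of $v_t^2$. The source $\beta$ may be large at individual positions. We control it through the identity
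$$-\Delta v+\beta=-\Delta w+g.\tag{6}$$

**Lemma 1.**

*(a) If $\|w\|\le K$ and $\Delta w\ge-K'$ for constants $K,K'>0$, then $\|\nabla w\|\le c\sqrt{KK'}\,h$ for small $h$. For any $w$, the sum of $\Delta w$ over an interval is at most $ch^{-2}\|\nabla w\|$. Here $c$ depends only on $d$.*

*(b) The convolution kernels of $G$ and $\nabla G$ have $\ell^2$ norms $O(h^{1/2})$ and $O(h^{3/2})$.*

*(c) If $mh/\delta\to\lambda$ and $\alpha$ is supported within $o(1/h)$ of position $0$, then*
$$(G\bar\alpha)_t/\delta=\frac\lambda2\sum_{j\in\mathbb Z}e^{-|t-jL|h}+o(1).$$

*Proof.* Extend $w$ periodically to $\mathbb Z$. Then $h^2\Delta w$ is the second difference of $p=P*w$, where $P$ is the finitely supported sequence with Fourier transform
$$\frac1D\sum_{|j|<d}\left(1-\frac{|j|}d\right)\frac{1-\cos j\omega}{1-\cos\omega}>0.$$
Telescoping gives the bound on interval sums. If the second differences of $p$ are at least $-K'h^2$, then comparing $p$ at distance $j$ in either direction gives $\|\nabla p\|\le2\|p\|/j+jK'h^2$. Take $j=\lceil h^{-1}\sqrt{K/K'}\rceil$. Since the transform of $P$ has no zeros, $P$ has a summable convolution inverse. Hence $\|\nabla w\|\le c\|\nabla p\|$, which proves (a).

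The eigenvectors of $-\Delta$ are $e^{\mathrm i\omega th}$, for $\omega\in\frac{2\pi}{Lh}\mathbb Z\cap(-\pi/h,\pi/h]$. The eigenvalues $s_h(\omega)$ are at least $c\omega^2$ and tend to $\omega^2$ uniformly on bounded sets. Parseval's identity gives (b). Moreover,
$$g_t=\frac1{Lh}\sum_\omega\frac{\hat\beta(\omega)}{1+s_h(\omega)}e^{\mathrm i\omega th},\qquad \hat\beta(\omega)=h\sum_t\beta_te^{-\mathrm i\omega th}.\tag{7}$$
For $\beta=\bar\alpha/\delta$, the coefficients $\hat\beta(\omega)$ are bounded and tend to $\lambda$ uniformly on bounded sets. The tails of (7) are uniformly small, and $1/(1+\omega^2)$ is the Fourier transform of $e^{-|x|}/2$. This proves (c). ∎

By (c), linearity, and translation, the condition
$$\|g\|=O(1),\qquad\|\nabla g\|=o(1)\tag{8}$$
holds for every pattern when $\xi=0$.

Let $\eta=h^{3/2}$. Two kinds of profile will decide the outcome of decoding.

- A *barrier* has bounded $v$ and satisfies $F_t(y)+\xi_t\le-c\delta$ for all $t$.
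- A *stall* satisfies $y_*-\eta/2<\max_ty_t\le y_*+\eta$, and $F_t(y)+\xi_t\le o(\delta)$ at every $t$ with $y_t>y_*-\eta$.

By its definition, a stall could contain a decoded region bounded by a stuck wave. The next proof begins by excluding this.

For a $C^2$ probability density $\phi$, let
$$I(\phi)=\frac14\int\frac{(\phi'')^2}{\phi}.$$
We use densities with $I(\phi)<\infty$ of two types. Densities on $\mathbb R$ must have exponentially decaying $\phi$ and $\phi''$, and sums against them run over $\mathbb Z$, with vectors extended periodically. When $Lh$ is constant, we also use densities on the circle of length $Lh$.

**Lemma 2.** *If (8) holds and a stall exists, then for every fixed density $\phi$ as above,*
$$\theta\ge h\sum_t\phi(th)\beta_t-I(\phi)-o(1).\tag{9}$$

*Proof.* Let $t$ maximize $w$. Then $y_t\ge\max_sy_s-O(h^2)>y_*-\eta$, so the stall inequality holds at $t$. Raising every $w_s$ to $w_t$ does not increase $F_t$. By (5), (6), and (8), it follows that $f(y_t)-f(y_*)=O(\delta)$. Thus $|\max_sw_s|\le K_0$ for a constant $K_0$.

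Fix $K>2K_0$ and put $\tilde w=\max(w,-K)$. Where $w_t>-K$, the stall inequality holds, and replacing $w$ by $\tilde w$ does not increase $F_t$. At these positions,
$$(\Delta\tilde w)_t\ge(\tilde w_t-g_t)^2+g_t-\theta-O(\|\nabla\tilde w\|^2)-o(1).\tag{10}$$
At all other positions $\tilde w$ is minimal, so $(\Delta\tilde w)_t\ge0$.

Hence $\Delta\tilde w$ is bounded below, and Lemma 1(a) gives $\|\nabla\tilde w\|=o(1)$. Substituting this into (10) gives $\Delta\tilde w\ge-K_1$ for small $h$, with $K_1$ independent of $K$. A second use of Lemma 1(a) gives $\|\nabla\tilde w\|\le c\sqrt K\,h$, with $c$ independent of $K$.

Suppose that $\min_tw_t\le-K$. Since $\max_tw_t>-K/2$, there are at least $c\sqrt K/h$ consecutive positions with $-K<w_t<-K/2$. For large $K$, (10) gives $\Delta\tilde w\ge K^2/8$ there. The sum of $\Delta\tilde w$ over this interval is then at least $cK^{5/2}/h$. By Lemma 1(a), it is at most $c'\sqrt K/h$. This is impossible for large $K$.

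Therefore $w=\tilde w$, the vector $v$ is bounded, and $v^2-\Delta v+\beta\le\theta+o(1)$ everywhere. Multiply by $h\phi(th)$, sum over $t$, and move $\Delta$ onto $\phi$. Since $v$ is bounded, $\Delta\phi$ may be replaced by $\phi''$ at a cost of $o(1)$. Viewing $v$ as a step function and using $\int(\phi v^2-\phi''v)\ge-I(\phi)$ gives (9). ∎

### C. The 4/3-Power Law

Let $M=\sqrt{32/3}$ and choose $h$ so that $m=M\delta/h$. Then $h$ is proportional to $m^{1/3}$, and $\delta=Cm^{4/3}$.

**Lemma 3.** *With this choice of $h$, suppose that $Lh\to\infty$ and $\|G\xi\|=o(\delta)$. If $\theta>1$, every pattern has a barrier. If $\theta<1$ and $Sh\to0$, there is no stall for small $h$.*

*Proof.* Choose $x_0>0$ with $\operatorname{sech}^2x_0=2/3$, and let
$$V(x)=1-3\operatorname{sech}^2\left(|x|/\sqrt2+x_0\right).$$
On $x\ge0$, the function $V$ increases from $-1$ to $1$, with $V''=V^2-1$ and $V'(0+)=M/2$.

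Put $\Gamma(x)=\frac M2e^{-|x|}$. The kinks of $V$ and $\Gamma$ cancel, so $U=V+\Gamma$ is $C^2$ and
$$(U-\Gamma)^2-U''+\Gamma=1.$$
Let $\alpha^0$ place all the mass at position $0$, and define
$$v^0_t=1+\sum_{j\in\mathbb Z}\big[U((t-jL)h)-1\big]-(G\bar\alpha^0)_t/\delta.$$
The functions $U-1$, $U''$, and $\Gamma$ decay exponentially. By Lemma 1(c) and (6), $v^0$ is bounded, $\|\nabla v^0\|=o(1)$, and
$$(v^0)^2-\Delta v^0+\bar\alpha^0/\delta=1+o(1).$$
For an arbitrary pattern, take
$$v_t=\sum_i\frac{\alpha_i}m\,v^0_{t-i}-(G\xi)_t/\delta.$$
Convexity of the square and the identity $\Delta G\xi+\xi=G\xi$ give $v^2-\Delta v+\beta\le1+o(1)$. By (5), this is a barrier when $\theta>1$.

For the second claim, translate the pattern to position $0$ and take $\phi(x)=V'(|x|)/4$. This is a probability density, and it is $C^2$ because $V''(0+)=0$. It satisfies $\phi(0)=M/8$ and $\phi''=2V\phi$, so
$$M\phi(0)=\frac43,\qquad I(\phi)=\int V^2\phi=\frac12\int_{-1}^1V^2\,dV=\frac13.$$
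The contribution of $\xi$ to (9) equals $h\sum_t(\phi-\Delta\phi)(th)\,(G\xi)_t/\delta=o(1)$. A stall would therefore force $\theta\ge\frac43-\frac13=1$. ∎

*Proof of Theorem 1.* Take $\xi=0$. If $\theta>1$, monotonicity keeps the iterates of (2) above the barrier, so they do not decode.

If the iterates do not decode, they decrease to a nonzero fixed point. By (3), this fixed point has $\max_ty_t=y_*+O(h^2)$, so it is a stall. Lemma 3 excludes this when $\theta<1$ and $Sh\to0$. ∎

## IV. Finite-Length Scaling Law

We now let $N\to\infty$ and fix $k=mN=o(N)$ bits. The first result determines when doping dominates the fluctuations of the graph and the channel.

**Theorem 2.** *Let $L=N^{b+o(1)}$ for a fixed $b>1/7$, and let $k_N=N^{4/7}(\ln N)^{3/7}$.*

*(a) Suppose that $k/k_N\to\infty$, $k=o(N)$, and*
$$\epsilon=\epsilon^*_{\mathsf{unc}}\left(1+\theta C(k/N)^{4/3}\right)$$
*for a fixed $\theta$. If $\theta>1$, then $\psi_{\mathsf d}\to0$ for every pattern. If $\theta<1$ and $S(k/N)^{1/3}\to0$, then $\psi_{\mathsf d}\to1$.*

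*(b) Suppose that $k=O(k_N)$, which allows $k=0$. There are constants $0<c_1<c_2$ such that, for every pattern, $\psi_{\mathsf d}\to1$ at $\epsilon=\epsilon^*_{\mathsf{unc}}+c_1(\ln N/N)^{4/7}$ and $\psi_{\mathsf d}\to0$ at $\epsilon=\epsilon^*_{\mathsf{unc}}+c_2(\ln N/N)^{4/7}$.*

Part (b) shows that the law in (a) fails for $k=o(k_N)$. The logarithm arises because a long chain offers many places for a favorable fluctuation. On shorter chains it disappears, and we obtain the whole waterfall curve.

**Theorem 3.** *Let $h=\big(\sigma^2a^2/(D^4N)\big)^{1/7}$ and $\delta=D^2h^4/a$. Suppose that*
$$Lh\to\Lambda\in(0,\infty),\qquad Sh\to0,\qquad \frac{kh}{N\delta}\to\lambda\in[0,\infty),\qquad \frac{\epsilon/\epsilon^*_{\mathsf{unc}}-1}{\delta}\to\theta\in\mathbb R .$$
*Then $\psi_{\mathsf d}\to\Pr\{\Theta>\theta\}$, where*
$$\Theta=\sup_\phi\left\{\lambda\phi(0)+\int\phi\,dW-\frac14\int\frac{(\phi'')^2}\phi\right\}.\tag{11}$$
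*Here $dW$ is standard white noise on the circle of length $\Lambda$, and $\phi$ ranges over the smooth positive probability densities on that circle.*

### A. Decoding Trajectories

Both theorems follow from a reduction of the decoder to Section III-B.

**Lemma 4.** *Assume (4), $h\ge cN^{-1/7}$, and $L\le N^{O(1)}$. There is a random vector $\xi$ such that, for every deterministic $u$,*
$$\Pr\Big\{\Big|\sum_tu_t\xi_t\Big|>x\Big\}\le2\exp\left(-cNx^2/\|u\|_2^2\right),\tag{12}$$
*and w.h.p. both of the following hold.*

*(i) If decoding does not succeed, a stall exists.*

*(ii) If a barrier exists, decoding stops with $(z_*q_*+o(1))N$ erasures at every position.*

*Proof.* Put $\nu=\sqrt{\ln N/N}$. Then $\nu=o(h^{13/4})$, so
$$\nu=o(\eta^2),\qquad\sqrt\eta\,\nu=o(\delta).\tag{13}$$

*Exposing the graph.* First reveal the channel, one VN at a time. Then match the half-edges of the known VNs, one at a time, to uniformly chosen free sockets.

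A peeling step at position $t$ takes a CN with exactly one free socket and matches that socket to a uniformly chosen free half-edge. This recovers a VN, whose other half-edges are then matched to uniformly chosen free sockets. Call the first matching of a step an *own* event at $t$. Call every other matching a *foreign* event at the position of its socket.

Let $E_t$ be the number of free sockets at $t$. Define
$$q_t=\prod_{\text{own}}(1-1/E_t),\qquad z_t=\prod_{\text{foreign}}(1-1/E_t),\qquad y_t=\ln q_t.$$
The products run over past events at $t$, with $E_t$ evaluated just before each event. By telescoping, $E_t=nq_tz_t$.

*Martingales.* Let $X_i$ count the unrecovered VNs at $i$. While the channel is being revealed, let it be the conditional mean of this count. For $2\le j\le r$, let $T_{t,j}$ count the sets of $j$ free sockets that lie in a common CN at $t$.

An own event at $s\in\{i,\dots,i+d-1\}$ lowers $X_i$ by one with probability $X_i/E_s$, and it changes no $T_{t,j}$. A foreign event at $t$ destroys each set counted by $T_{t,j}$ with probability $j/E_t$. Hence
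$$A_i=\frac{X_i}{N\epsilon(1-\alpha_i)q_i\cdots q_{i+d-1}}-1,\qquad B_{t,j}=\frac{T_{t,j}}{\frac nr\binom rj\prod_{\text{foreign}}(1-j/E_t)}-1$$
are martingales that start at zero.

We never peel at a position with $q_t\le\gamma$, and we halt if some $E_t$ falls below $n\epsilon\gamma^d/2$. All increments are then $O(1/N)$. Each operation moves a bounded, predictable set of these martingales, and each martingale moves $O(N)$ times. Azuma's inequality therefore gives a bound of the form (12) for the running maximum of any fixed linear combination.

In particular, w.h.p. all $A_i$ and $B_{t,j}$ remain $O(\nu)$. On this event the halt never occurs, because $E_t\ge\sum_{i=t-d+1}^tX_i$.

*Degree-one CNs.* Let $H_t$ count the free sockets at $t$ that lie in CNs with at least two free sockets. A step at $t$ is possible exactly when $E_t>H_t$. Inclusion–exclusion gives $H_t=\sum_{j\ge2}(-1)^jjT_{t,j}$. Define
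$$\chi(z)=z\rho(z),\qquad B_t(z)=\frac1{\chi(z)}\sum_{j=2}^r(-1)^j\binom{r-1}{j-1}z^jB_{t,j}.$$
Since $\prod_{\text{foreign}}(1-j/E_t)=z_t^j(1+O(1/N))$, we have $H_t=n\chi(z_t)(1+B_t(z_t)+O(1/N))$. Thus
$$\ln(E_t/H_t)=y_t-\ln\rho(z_t)-B_t(z_t)+O(\nu^2).\tag{14}$$
Between steps, $E_t=\sum_{i=t-d+1}^tX_i$. Comparison with (2) gives
$$\ln z_t=\ln Z(y_t)-F_t(y)+\tilde A_t+O(\nu^2),\tag{15}$$
where $\tilde A_t$ is the average of $A_{t-d+1},\dots,A_t$ with weights proportional to $(1-\alpha_i)q_i\cdots q_{i+d-1}$.

Suppose that $y_t$ is maximal and $|y_t-y_*|\ge\eta/2$. By (3), (13), and (15), $\ln z_t\le\ln Z(y_t)-c\eta^2$. Also, $z_t\le\epsilon+o(1)$ is bounded away from $1$, so $\ln\rho(z_t)\le y_t-c'\eta^2$. By (14), a step at $t$ is possible. We now peel in three phases.

*Phase 1.* Peel at a position with maximal $y_t$ until $\max_ty_t\le y_*+\eta$. The preceding paragraph shows that this is possible, and the $y_t$ remain within $O(1/N)$ of each other. At the end of this phase, or at an earlier stop, define
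$$\xi_t=-\bar A_t-(d-1)B_t(z_*).\tag{16}$$
This vector satisfies (12).

*Phase 2.* Peel only at positions with $y_t>y_*-\eta$, for as long as possible. An own event lowers $y_t$ by at least $1/n$, so each martingale moves $O(\eta N)$ times in this phase. W.h.p. they all change by $O(\sqrt\eta\,\nu)$.

Throughout the phase, $z_t=z_*+O(\eta)$ and $\tilde A_t=\bar A_t+O(\eta\nu)$. By (1) and the mean value theorem,
$$y_t-\ln\rho(z_t)=\kappa_t\big(\ln Z(y_t)-\ln z_t\big),\qquad\kappa_t=\frac1{d-1}+O(\eta).$$
Combining (14)–(16) gives
$$\kappa_t^{-1}\ln(E_t/H_t)=F_t(y)+\xi_t+O(\sqrt\eta\,\nu).\tag{17}$$
The error is $o(\delta)$ by (13). If the phase ends with $\max_ty_t>y_*-\eta/2$, then $y$ is a stall.

*Phase 3.* Otherwise, resume peeling at a maximal $y_t$. This is possible until all $q_t\le\gamma$. At that point all $X_i\le\gamma N$, which proves (i).

For (ii), let $y^-$ be a barrier. Phase 2 starts with $y>y^-$. Just before a first step that takes some $y_t$ below $y_t^-$, we would have $y\ge y^-$ and $y_t=y_t^-+O(1/N)$. Then $F_t(y)+\xi_t\le-c\delta+O(1/N)$, and (17) gives the contradiction $E_t<H_t$.

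Thus no position reaches $y_*-\eta$, and Phase 2 ends because no degree-one CN remains. At that time, $X_i/N=\epsilon q_*^d+o(1)=z_*q_*+o(1)$. ∎

The error bounds in this proof are deterministic. We can therefore apply Lemmas 2 and 3 along any sequence of realizations in which they hold.

### B. Long Chains

*Proof of Theorem 2.* By (12), Lemma 1(b), and a union bound, w.h.p.
$$\|G\xi\|/\delta=O(\nu h^{-7/2}),\qquad\|\nabla G\xi\|/\delta=O(\nu h^{-5/2}).\tag{18}$$

For (a), choose $h$ as in Section III-C. The condition $k/k_N\to\infty$ is equivalent to $\nu h^{-7/2}\to0$. Since also $Lh\to\infty$, Lemmas 3 and 4 give both claims.

For (b), take $h=(\ln N/N)^{1/7}$. By (18), condition (8) holds w.h.p., say with $\|g\|\le K$. By (5) and (6), $v=-g$ is a barrier whenever $\theta>K^2+K$. This gives $c_2$.

Doping can only help the decoder, so to find $c_1$ we may take $k=0$. Fix a compactly supported density $\phi$ with $I(\phi)<\infty$, such as a dilation of the normalized function $(1-x^2)_+^5$. For a position $t_0$, consider
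$$Y(t_0)=\frac h\delta\sum_t\phi((t-t_0)h)\,\xi_t.$$
The part of this martingale accumulated while the channel is revealed is a sum of independent terms. Its standard deviation is $(c+o(1))\|\phi\|_2/\sqrt{\ln N}$, with $c$ independent of $\phi$.

Split the VNs at each position into $R=\lceil c_0\ln N\rceil$ nearly equal groups, numbered $1,\dots,R$. By the central limit theorem, the total contribution of the groups with a given number exceeds its own standard deviation with probability at least $1/10$. With probability at least $10^{-R}$, the channel part of $Y(t_0)$ therefore exceeds $c'\|\phi\|_2$, where $c'$ does not depend on $\phi$.

There are $N^{b-1/7+o(1)}$ choices of $t_0$ that involve disjoint sets of VNs. If $c_0\ln10<b-1/7$, then w.h.p. one of them has this property. Select the first. Given the channel, the rest of its $Y(t_0)$ is a martingale with variance $O(1/\ln N)$.

Lemma 2, with the origin moved to $t_0$, shows that w.h.p. there is no stall if
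$$\theta<c'\|\phi\|_2-I(\phi).$$
Dilating $\phi$ by a factor $s$ multiplies the two terms by $s^{-1/2}$ and $s^{-4}$. The right side is thus positive for a suitable fixed $\phi$, and Lemma 4(i) gives $c_1$. ∎

### C. The Critical Window

We now work under the assumptions of Theorem 3. We place the pattern at position $0$ and change $h$ by a factor $1+o(1)$ so that $Lh=\Lambda$.

**Lemma 5.** *For every continuous $\phi$ on the circle, $\sqrt{Nh}\sum_t\phi(th)\xi_t$ converges in law to a centered Gaussian with variance $\sigma^2\int\phi^2$.*

*Proof.* This sum is the final value of a martingale whose increments are uniformly $o(1)$. By the martingale central limit theorem [15], it suffices to show that the sum of the conditional variances converges in probability to $\sigma^2\int\phi^2$. We compute the contribution per position in units of $\phi(th)^2/N$. Write $\epsilon_*=\epsilon^*_{\mathsf{unc}}$ and $\chi_*=z_*q_*$.

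Revealing the channel contributes $1/\epsilon_*-1+o(1)$.

An own event at $s$ moves only $A_{s-d+1},\dots,A_s$. The increment of $A_i$ is $X_i/E_s-\mathbf 1\{\text{the recovered VN is at }i\}$, divided by the updated denominator of $A_i$. These numerators sum to zero. In Phase 1, the denominators agree up to a factor $1+o(1)$, and the weights from $\phi$ agree up to $o(1)$. Own events thus contribute $o(1)$.

Consider a foreign event at $t$, with $(q_t,z_t)=(q,z)$, that hits a CN with $\ell$ free sockets. It changes $n\chi_*B_t(z_*)$ by $-(J-\mathbb EJ)+O(1/N)$, where
$$J=J(\ell,z)=\sum_{j\ge2}(-1)^jj\left(\frac{z_*}z\right)^j\binom{\ell-1}{j-1}.$$
Note that $J(1,z)=0$. The counts $T_{t,j}$ determine the number of CNs of each degree $\ell\ge2$. Hence such a degree is hit with probability
$$q^{-1}\Pr\{\mathrm{Bin}(r-1,z)=\ell-1\}+o(1).$$
Let $\mu_p(z)=\mathbb E[J(1+\mathrm{Bin}(r-1,z),z)^p]$. The conditional variance of $J$ is then $\mu_2/q-\mu_1^2/q^2+o(1)$.

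Each foreign event lowers $z$ by $1/(nq)$. Until the end of Phase 1, $q=\min\{1,(z/\epsilon_*)^{1/(d-1)}\}+o(1)$. Foreign events therefore contribute
$$\frac{(d-1)^2}{d\chi_*^2}\int_{z_*}^1\left(\mu_2-\frac{\mu_1^2}q\right)dz+o(1).$$
By (1) and direct integration,
$$\mu_1(z)=\frac{z_*\chi'(z_*)}z=\frac{d\chi_*}{(d-1)z},\qquad\int_{z_*}^1\frac{dz}{z^2q}=\frac{d-1}{d\chi_*}+\frac1{d\epsilon_*}-1.$$

To integrate $\mu_2$, give the $r$ sockets of a single CN independent uniform labels, and let $\ell(z)$ count the labels below $z$. As $z$ decreases from $1$ to $z_*$, the process $\sum_{j\ge2}(-1)^jj(z_*/z)^j\binom{\ell(z)}j$ is a martingale with jumps $-J$. Its final value is $\ell(z_*)\mathbf 1\{\ell(z_*)\ge2\}$. Equating the variance of this value with the expected sum of squared jumps gives
$$\int_{z_*}^1\mu_2\,dz=(r-1)z_*^2+\chi_*-r\chi_*^2.$$

The contributions add up to
$$\frac{d-1}d\left[(d-1)(r-1)\frac{1-q_*^2}{q_*^2}-\frac1{\chi_*}+1\right],$$
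which equals $\sigma^2$ by (1). ∎

The product $\epsilon^*_{\mathsf{unc}}\sigma$ is the known scaling parameter of the uncoupled regular ensemble [9], [16].

*Proof of Theorem 3.* Extend $g$ to the circle by the real part of (7). By (12), $\mathbb E|\hat\beta(\omega)|=O(1)$ uniformly in $\omega$. The terms with $|\omega|>K$ thus have total expected maximum norm $O(1/K)$. By Lemma 5, any finite set of coefficients converges jointly in law.

Hence $g$ converges in law, in the maximum norm, to the continuous function $g_\infty$ characterized by
$$\int g_\infty(\phi-\phi'')=\lambda\phi(0)+\int\phi\,dW\qquad\text{for all smooth }\phi.$$
By Skorokhod's representation, we may assume almost sure convergence, so that (8) holds. The Cauchy–Schwarz inequality gives $\int|\phi''|\le2\sqrt{I(\phi)}$, so $\Theta$ is finite.

If $\theta<\Theta$, Lemma 2 excludes a stall, and decoding succeeds by Lemma 4(i).

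If $\theta>\Theta$, we claim that some smooth $w$ satisfies
$$(w-g_\infty)^2-w''+g_\infty<\theta\quad\text{everywhere}.\tag{19}$$
Given the claim, $v_t=w(th)-g_t$ is a barrier by (5) and (6), and decoding fails by Lemma 4(ii).

Suppose the claim is false. Consider the continuous functions that strictly exceed the left side of (19) for some smooth $w$. They form an open convex set that is closed under adding nonnegative functions and does not contain the constant $\theta$. Hahn–Banach separation gives a probability measure $\mu$ such that
$$\int\big[(w-g_\infty)^2-w''+g_\infty\big]d\mu\ge\theta\qquad\text{for all smooth }w.\tag{20}$$
For $\tau\in(0,1)$, choose a heat kernel $p$ with $\|p*g_\infty-g_\infty\|\le\tau$, and put $\phi=p*\mu$. Jensen's inequality gives
$$(p*w-g_\infty)^2\le(1+\tau)\,p*(w-g_\infty)^2+2\tau.$$
Apply (20) to $p*w$, integrate by parts, and take the infimum over $w$. This yields
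$$\theta-3\tau\le\int g_\infty(\phi-\phi'')-\frac{I(\phi)}{1+\tau}.$$
Since $\int|\phi''|\le2\sqrt{I(\phi)}$, this inequality keeps $I(\phi)$ bounded as $\tau\to0$. It follows that $\theta\le\Theta$, a contradiction.

Finally, every $\phi$ in (11) integrates to one. Thus $\Theta$ is the sum of the Gaussian variable $\Lambda^{-1}\int dW$ and a variable independent of it. Hence $\Pr\{\Theta=\theta\}=0$. ∎

In this regime the proof confirms the all-or-nothing behavior observed in [6]. W.h.p., decoding either succeeds or leaves a fraction $z_*q_*+o(1)$ of every position erased. The shape of the law, however, differs from the model that [6] uses for a fixed pattern.

**Corollary.** *The variable $\Theta$ is not Gaussian. If $L$, $S$, and $k$ scale as in Theorem 3, then at $\epsilon=\epsilon^*_{\mathsf d}$ the success probability converges to a limit strictly greater than $1/2$.*

*Proof.* For large $\theta$, let $\phi$ be the average of the uniform density and a smooth bump of width $\theta^{-1/4}$. Then $I(\phi)=O(\theta)$ and $\int\phi^2\ge c\theta^{1/4}$. Hence $\Pr\{\Theta>\theta\}\ge\exp(-c\theta^{7/4})$, which no Gaussian variable satisfies.

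Let $\Theta_0$ be the value of (11) without the noise. Apply Lemma 2 and the barrier (19) with $\xi=0$, and argue as in the proof of Theorem 1. This gives $\epsilon^*_{\mathsf d}=\epsilon^*_{\mathsf{unc}}(1+(\Theta_0+o(1))\delta)$.

As a supremum of affine functions of $W$, the variable $\Theta$ satisfies $\Theta(W)+\Theta(-W)\ge2\Theta_0$. Since $\Theta$ has no atoms, almost surely at least one of the equally likely events $\Theta(W)>\Theta_0$ and $\Theta(-W)>\Theta_0$ occurs. Both occur with positive probability, because for distinct densities $\phi_1,\phi_2$ the variables $\int\phi_1\,dW$ and $-\int\phi_2\,dW$ can be simultaneously large. Each event therefore has probability greater than $1/2$. ∎

## V. Numerical Results

For the $(5,10)$ ensemble, $z_*\approx0.2466$, $q_*\approx0.9218$, $a\approx14.94$, $D=10$, and $\sigma^2\approx2.38$. Theorem 1 gives
$$\frac{\epsilon^*_{\mathsf d}-\epsilon^*_{\mathsf{unc}}}{m^{4/3}}\longrightarrow C\epsilon^*_{\mathsf{unc}}\approx0.0374.$$
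Table I compares this limit with all the doping patterns short of full termination that are reported in [6].

**Table I.** Thresholds from [6], with $\epsilon^*_{\mathsf{unc}}\approx0.3415$, and their normalized gains.

| Pattern | $m$ | $\epsilon^*_{\mathsf d}$ | $(\epsilon^*_{\mathsf d}-\epsilon^*_{\mathsf{unc}})/m^{4/3}$ |
|---|---|---|---|
| $\{0\}$ | 1 | 0.3743 | 0.0328 |
| $\{0,1\}$ | 2 | 0.4244 | 0.0329 |
| soft | 2.65 | 0.4688 | 0.0347 |
| $\{0,1,2\}$ | 3 | 0.4783 | 0.0316 |
| $\{0,2,4\}$ | 3 | 0.4979 | 0.0361 |

These masses are not small, so Theorem 1 makes no claim about them. Nevertheless, all five gains lie within 16% of the limiting law, which has no fitted parameter.

For the same ensemble, the units in Theorem 3 are approximately $1.52N^{1/7}$ positions, $1.90N^{4/7}$ doped bits, and $0.427N^{-4/7}$ in erasure probability. At $N=10^3$, they are about $4$ positions, $100$ bits, and $0.008$.

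## VI. Conclusion

For the tail-biting semi-structured ensemble on the BEC, a short doping pattern of small mass $m$ on a long chain gains $Cm^{4/3}$ in relative threshold, and no rearrangement improves this to first order. At finite length, doping competes with noise at about $N^{4/7}$ bits. On chains of length of order $N^{1/7}$, the variational formula (11) describes this competition exactly in the limit. Our results concern weak doping and decoding of the full chain. Sliding window decoding, other channels, and the advantage of spaced patterns near full termination are left open.
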